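# Classification of Isotone Cones by Series-Parallel Networks and Applications to Best Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine which cones with nonempty interior in reflexive Banach spaces are isotone for some equivalent norm. They are exactly the cones of nonnegative flows in finite series-parallel networks. In particular, the Isac–Németh theorem, by which isotone cones in Hilbert spaces are lattice cones, fails in strictly convex spaces. We prove that it holds in all smooth reflexive spaces. We also show that every polyhedral cone admits a Lipschitz order-increasing retraction, and we apply the classification to best approximations of discontinuous operators.

## 1. Introduction

Best approximation problems and variational inequalities on a cone $K$ can be written as equations $x=P_K(f(x))$, where $P_K$ is the metric projection. When $P_K$ preserves the order induced by $K$, such equations can be solved by fixed point theorems on posets, and $f$ need not be continuous. Cones with this property are called isotone.

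In [4], Isac and Németh characterized the generating isotone cones in Euclidean spaces. In [5], they proved the basic structure theorem of the subject (see also Bernau [1]).

**The Isac–Németh Theorem.** *Every generating isotone cone in a Hilbert space induces a lattice order.*

In [8], Li introduced upward, downward and Chebyshev isotone cones in Banach spaces, and proved best approximation theorems on them. All his examples are positive cones of Banach lattices. His counterexample is the circular cone in Euclidean $\mathbb R^3$, which is not a lattice cone. Since the norm need no longer be Euclidean, one is led to ask:

$$\text{Which cones are isotone for some norm? Must they be lattice cones?}\tag{1}$$

The closest earlier result that we know is due to S. Z. Németh and A. B. Németh [12]: a finite-dimensional generating cone admitting a continuous order-increasing retraction is polyhedral. Recently, S. Z. Németh [11] showed that the weaker property that $x\mapsto\|P_Kx\|$ is increasing can be arranged for every finite-dimensional pointed cone by changing the inner product.

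Our main result answers (1) for all finite-dimensional cones, and for all cones with interior in reflexive spaces.

**Theorem.** *Let $K$ be a cone with nonempty interior in a reflexive Banach space $X\neq\{0\}$. The following are equivalent:*

(a) *$K$ is upward isotone for some equivalent norm;*

(b) *$K$ is Chebyshev isotone for some equivalent strictly convex norm;*

(c) *$\dim X<\infty$, and $K$ is linearly isomorphic to the cone of nonnegative flows in a series-parallel network.*

Together with Theorems 4.2 and 7.1, this gives the following picture for generating cones in finite dimensions.

| An order-increasing map onto $K$ can be | if and only if $K$ is |
|---|---|
| a continuous retraction | polyhedral |
| the metric projection of a norm | series-parallel |
| the metric projection of a smooth norm | simplicial |

For infinite-dimensional cones with empty interior, we obtain necessary conditions rather than a classification. They include the extension of the Isac–Németh Theorem to smooth Banach spaces not containing $c_0$. Cones that are only downward isotone form a larger class (Example 6.1), which we do not classify.

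## 2. Preliminaries

All spaces are real. A *cone* is a nonempty closed convex cone $K$ with $K\cap(-K)=\{0\}$. We write $x\preccurlyeq y$ if $y-x\in K$, and "increasing" refers to this order. The cone is *generating* if $K-K=X$. A *face* is a convex subcone $F$ such that $0\preccurlyeq p\preccurlyeq q\in F$ implies $p\in F$. It satisfies $F=K\cap(F-F)$.

Let $P_K(x)$ be the set of points of $K$ nearest to $x$. Following [8], suppose that all these sets are nonempty. Then $K$ is

- *upward isotone* if, for $x\preccurlyeq y$ and $p\in P_K(x)$, there is $q\in P_K(y)$ with $p\preccurlyeq q$;
- *downward isotone* if, for $x\preccurlyeq y$ and $q\in P_K(y)$, there is $p\in P_K(x)$ with $p\preccurlyeq q$;
- *isotone* if it has both properties, and *Chebyshev isotone* if, in addition, $P_K$ is single-valued.

In strictly convex spaces, these notions coincide. The space is *chain-complete* if every nonempty chain that is bounded above has a supremum.

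A *network* is a finite directed multigraph with two distinguished vertices, the source and the sink. The other vertices are called inner. The *series-parallel networks* (see [3]) are generated from a single arc, directed from the source to the sink, by two operations. Parallel composition identifies the sources of two networks and identifies their sinks. Series composition identifies the sink of the first with the source of the second. In such a network, no arc enters the source or leaves the sink.

This class is closed under replacing an arc by a series-parallel network. It is also closed under deleting one of two arcs with the same tail and head. Both facts follow by induction. For the second, note that if the two arcs lie in different parts of the last composition, then both join the source to the sink, and each is a parallel component by itself.

Let $G$ be a series-parallel network with arc set $E$. A *flow* is a vector $x\in\mathbb R^E$ for which inflow equals outflow at every inner vertex. Its *value* $t(x)$ is the outflow at the source. Let $X_G$ be the space of flows, and let $K_G=X_G\cap\mathbb R^E_+$. If $G$ is composed of $G_1$ and $G_2$, then

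$$
\begin{aligned}
\text{parallel: }&X_G=X_{G_1}\times X_{G_2},&&t(x)=t(x_1)+t(x_2);\\
\text{series: }&X_G=\{(x_1,x_2)\in X_{G_1}\times X_{G_2}:t(x_1)=t(x_2)\},&&t(x)=t(x_1).
\end{aligned}
$$

By induction, $K_G$ contains a strictly positive vector, and $t>0$ on $K_G\setminus\{0\}$. A *series-parallel cone* is a cone linearly isomorphic to some $K_G$. Equivalently, it is a cone over a polytope built from points by joins and Cartesian products.

We use three classical results.

**Yudin's Theorem** [13]. *A finite-dimensional lattice cone is simplicial, that is, generated by linearly independent vectors.*

**The Lindenstrauss–Phelps Theorem** [9]. *The unit ball of an infinite-dimensional reflexive Banach space has uncountably many extreme points.*

**The Bessaga–Pełczyński Theorem** [2]. *In a Banach space containing no isomorphic copy of $c_0$, every series whose finite subsums form a bounded set converges.*

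## 3. A counterexample

We first show that an arbitrarily small change of the Euclidean norm can destroy the Isac–Németh Theorem.

**Example 3.1.** Let $\varepsilon>0$ and $\delta=\varepsilon/2$. On $\mathbb R\times\mathbb R^2$, put

$$\|(t,x)\|=\sqrt{t^2+x_1^2+x_2^2}+\varepsilon|t|,\qquad K=\{(t,x):|x_1|\le\delta t,\ |x_2|\le\delta t\}.$$

The norm is strictly convex, and $K$ is a Chebyshev isotone cone that is not a lattice cone.

*Proof.* The sum of a Euclidean norm and a seminorm is strictly convex. Since $K$ has four extreme rays, it is not a lattice cone.

Fix $(t,x)$ and let $\tau=t^+$. For $s\ge0$, let $d(s)$ be the Euclidean distance from $x$ to $[-\delta s,\delta s]^2$. The function $d$ is $\varepsilon$-Lipschitz, and $|t-s|=|t-\tau|+|s-\tau|$. Hence, for $(s,z)\in K$,

$$
\begin{aligned}
\|(t,x)-(s,z)\|&\ge\sqrt{(t-\tau)^2+d(s)^2}+\varepsilon|t-\tau|+\varepsilon|s-\tau|\\
&\ge\sqrt{(t-\tau)^2+d(\tau)^2}+\varepsilon|t-\tau|.
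\end{aligned}
$$

So $P_K(t,x)=(\tau,p)$, where $p_i$ is the point of $[-\delta\tau,\delta\tau]$ nearest to $x_i$. The four functionals defining $K$ take the values

$$\delta\tau\pm p_i=\big(\min\{2\delta t,\ \delta t\pm x_i\}\big)^+ .$$

These are increasing functions of $(t,x)$. Therefore $P_K$ is increasing. □

In the $\ell_2$-sum of countably many copies of this example, the projection acts coordinatewise. This gives a generating, non-lattice, Chebyshev isotone cone in a strictly convex $(1+\varepsilon)$-renorming of $\ell_2$.

## 4. Order properties of isotone cones in Banach spaces

For $x\in K-K$, write

$$L_K(x)=\{p\in K:\ p\preccurlyeq z\text{ for all }z\in K\text{ with }x\preccurlyeq z\}.$$

A generating cone is *pervasive* if $L_K(x)\ne\{0\}$ for all $x\notin-K$ (see [6]). In [7], Kalauch and Malinowski proved that finite-dimensional pervasive cones are lattice cones. We need a weaker property.

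**Definition 4.1.** $K$ is *semi-pervasive* if, whenever $x,y\in K-K$ and $x+y\in K\setminus\{0\}$, at least one of $L_K(x)$ and $L_K(y)$ is different from $\{0\}$.

**Lemma 4.1.** *Let $K$ be upward or downward isotone. Then*

$$\text{if }x\preccurlyeq z\in K,\text{ there is }p\in P_K(x)\text{ with }p\preccurlyeq z.\tag{2}$$

*Property (2) implies that $\|k\|\le\|k+k'\|$ for $k,k'\in K$. If $K$ is upward isotone, then $P_K(x)\subseteq L_K(x)$ for all $x\in K-K$.*

*Proof.* The first and last assertions follow from $P_K(z)=\{z\}$ for $z\in K$. Taking $x=-k$ and $z=0$ in (2) gives $0\in P_K(-k)$, which is the norm inequality. □

**Theorem 4.1.** *Every upward isotone cone in a Banach space is semi-pervasive.*

*Proof.* Suppose that $x+y=k\in K\setminus\{0\}$ and $L_K(x)=L_K(y)=\{0\}$. By Lemma 4.1, $0$ is the only point of $K$ nearest to $x$. So $\|x\|<\|x-k\|=\|y\|$. In the same way $\|y\|<\|x\|$, a contradiction. □

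**Lemma 4.2.** *Let $F$ be a finite-dimensional face of $K$. If $K$ is semi-pervasive, so is $F$. If $K$ is upward isotone, then $F$ is upward isotone in $F-F$.*

*Proof.* The two cones induce the same order on $F-F$. Every $x\in F-F$ has an upper bound in $F$, so $L_K(x)\subseteq L_F(x)$. This proves the first assertion. If $K$ is upward isotone, then $P_K(x)\subseteq L_K(x)\subseteq F$, and hence $P_F(x)=P_K(x)$. □

Next we show that the lack of smoothness in Example 3.1 is essential. The condition that $P_K(c)=P_K(-c)=\{0\}$ forces $c=0$ corresponds to the sharpness condition used by S. Z. Németh [10] in Hilbert spaces. We combine it with a maximality argument, so that no continuity of $P_K$ is needed.

**Theorem 4.2.** *Let $K$ be an upward isotone cone in a smooth Banach space $X$. Suppose that $X$ is chain-complete, or that $X$ contains no copy of $c_0$ (for example, $X$ is reflexive). Then $K-K$ is a Dedekind complete vector lattice.*

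*Proof.* First let $X$ contain no copy of $c_0$, and let $x_1\preccurlyeq x_2\preccurlyeq\dots\preccurlyeq w$. By Lemma 4.1, all finite subsums of $\sum(x_{n+1}-x_n)$ have norm at most $\|w-x_1\|$. So $(x_n)$ converges. It follows that every chain bounded above is a Cauchy net, and its limit is its supremum. Thus $X$ is chain-complete in both cases.

Let $\emptyset\ne S\subseteq K-K$ have a nonempty set $U$ of upper bounds, and let $\Lambda$ be the set of lower bounds of $U$. Suprema of chains in $\Lambda$ belong to $\Lambda$. By Zorn's lemma, each element of $S$ lies below a maximal element of $\Lambda$. It suffices to show that there is only one maximal element, since it will then be $\sup S$.

Let $a,b$ be maximal in $\Lambda$. Put $c=b-a\in K-K$, and take $p\in P_K(c)$. For every $w\in U$, we have $c\preccurlyeq w-a\in K$, so $p\preccurlyeq w-a$ by Lemma 4.1. Hence $a+p\in\Lambda$, and $p=0$. Likewise $P_K(-c)=\{0\}$. Consequently,

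$$\|c+sk\|\ge\|c\|\quad\text{for all }s\in\mathbb R,\ k\in K.$$

If $c\neq0$, the Gâteaux derivative $j$ of the norm at $c$ therefore vanishes on $K-K$. This contradicts $j(c)=\|c\|$. So $a=b$. □

**Theorem 4.3.** *Let $K$ be an upward or downward isotone cone with nonempty interior in a reflexive Banach space $X\ne\{0\}$. Then $\dim X<\infty$ and $K$ is polyhedral.*

*Proof.* We use only (2). Fix $u\in\operatorname{int}K$ and put

$$Q=\{f\in X^*:f\ge0\text{ on }K,\ f(u)=1\}.$$

This set is weakly compact and convex, and $K=\{x:f(x)\ge0\text{ for all }f\in Q\}$. Every linear functional that is nonnegative on $K$ is a nonnegative multiple of an element of $Q$. So if $g$ is an extreme point of $Q$, every linear $h$ with $0\le h\le g$ on $K$ is a multiple of $g$. We claim that

$$\|f-g\|\ge1/\|u\|\quad\text{for distinct extreme points }f,g\text{ of }Q.\tag{3}$$

Let $\varepsilon>0$. Since $f$ is extreme, $f-\varepsilon g$ is not nonnegative on $K$. So there is $k\in K$ with $g(k)=1$ and $f(k)<\varepsilon$. For $x=k-u$, we have

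$$g(x)=0,\qquad f(x)<\varepsilon-1,\qquad\operatorname{dist}(x,K)\le\|u\|.$$

We now use a standard argument from Choquet theory. The functional $\rho(y)=\inf\{g(z):y\preccurlyeq z\in K\}$ is finite and sublinear. By the Hahn–Banach theorem, there is a linear $h\le\rho$ with $h(x)=\rho(x)$. For $y\in K$, we have $\rho(-y)=0$ and $\rho(y)=g(y)$, so $0\le h\le g$ on $K$. Thus $h$ is a multiple of $g$, and $\rho(x)=0$.

Choose $z\in K$ with $x\preccurlyeq z$ and $g(z)<\varepsilon$, and take $p$ from (2). Then

$$\|f-g\|\,\|u\|\ge(f-g)(p-x)=f(p)-f(x)-g(p)>1-2\varepsilon.$$

This proves (3).

Suppose that $X$ is separable. Then $X^*$ is separable, and by (3), $Q$ has at most countably many extreme points. The order interval $[-u,u]$ is a neighborhood of $0$, and it is bounded by Lemma 4.1. It is therefore the unit ball of an equivalent norm, whose dual ball is $\operatorname{conv}(Q\cup-Q)$. This dual ball has at most countably many extreme points. By the Lindenstrauss–Phelps Theorem, $\dim X<\infty$. Now (3) and compactness show that $Q$ is a polytope, so $K$ is polyhedral.

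Finally, suppose that $X$ is not separable. For each pair $x\preccurlyeq z\in K$, fix a point $p(x,z)$ as in (2). There is a countable rational subspace $D$ that contains $u$ and an infinite linearly independent set, and is closed under $p(\cdot,\cdot)$. Let $Y=\overline D$.

Take $x,z\in Y$ with $x\preccurlyeq z\in K$. Approximating $x$ and $z+u/n$, we find $x_n,z_n\in D$ with $x_n\to x$, $z_n\to z$ and $x_n\preccurlyeq z_n\in K$. The sequence $p(x_n,z_n)$ is bounded. A weak cluster point $p$ satisfies

$$p\in K\cap Y,\qquad p\preccurlyeq z,\qquad\|x-p\|\le\operatorname{dist}(x,K).$$

So $K\cap Y$ satisfies (2) in the separable infinite-dimensional space $Y$, contradicting the previous case. □

## 5. Semi-pervasive polyhedral cones

In this section, we recover a network from the order. No norm is involved.

**Theorem 5.1.** *Every nonzero finite-dimensional polyhedral semi-pervasive cone is a series-parallel cone. The network can be chosen with one arc for each facet. If the dimension is $d\ge2$, there are at most $2d-2$ facets.*

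Let $E$ be a nonempty finite set, $X$ a subspace of $\mathbb R^E$, and $K=X\cap\mathbb R^E_+$. We call $Z\subseteq E$ a *zero set* if $Z=\{e:k_e=0\}$ for some $k\in K$. We call $X$ *admissible* if the empty set and all singletons are zero sets, and $K$ is semi-pervasive. In this case $X=K-K$.

Every cone in Theorem 5.1 has this form: take as coordinates the functionals defining its facets. Relative interior points of the cone and of its facets give the required zero sets.

In the next three lemmas, $X$ is admissible. The vectors $x^+,x^-\in\mathbb R^E_+$ are defined coordinatewise, and need not belong to $X$. We call $x\in X$ *saturated* if no nonzero $p\in K$ satisfies $p\le x^-$.

**Lemma 5.1.**

(i) *For every $x\in X$, there is a saturated $\tilde x\in X$ with $x\le\tilde x\le x^+$.*

(ii) *If $x,y$ are saturated and $x+y\le0$, then $x+y=0$.*

*Proof.* (i) Choose $p$ maximizing $\sum_ep_e$ on the compact set $\{p\in K:p\le x^-\}$, and put $\tilde x=x+p$. Then $\tilde x^-=x^--p$, so $\tilde x$ is saturated.

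(ii) We first show that $p\le v^+$ whenever $v\in X$ and $p\in L_K(v)$. Fix $e\in E$, and take $u,k\in K$ with zero sets $\emptyset$ and $\{e\}$. For large $s$, the vector $z=v+(v_e^-/u_e)u+sk$ satisfies $v\le z\in K$. Hence $p_e\le z_e=v_e^+$.

It follows that $L_K(-x)=L_K(-y)=\{0\}$. Since $-x-y\in K$, semi-pervasiveness gives $x+y=0$. □

A *bundle* is a subset of $E$ that is not a zero set, while all its proper subsets are zero sets. A bundle has at least two elements and is different from $E$. The following lemma is the main step. It says that the coordinates in a bundle behave like parallel arcs.

**Lemma 5.2.** *Let $A$ be a bundle. There are numbers $\alpha_e>0$ $(e\in A)$ and $\beta_e\ge0$ $(e\notin A)$ such that*

$$h_A(x):=\sum_{e\in A}\alpha_ex_e=\sum_{e\notin A}\beta_ex_e\quad\text{for all }x\in X.\tag{4}$$

*Moreover, $X$ contains*

$$H_A=\Big\{w\in\mathbb R^E:\ w=0\text{ off }A,\ \sum_{e\in A}\alpha_ew_e=0\Big\}.$$

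*Proof.* Since $A$ is not a zero set, the subspace $\{x|_{E\setminus A}:x\in X,\ x|_A=0\}$ contains no strictly positive vector. By separation, it is orthogonal to a nonzero $\beta\ge0$. The functional defined by $\beta$ is then a linear combination, on $X$, of the coordinates in $A$. This gives (4) with real $\alpha_e$.

If $\{e\in A:\alpha_e>0\}$ were a proper subset of $A$, it would be the zero set of some $k\in K$. At $k$, the first sum in (4) would be nonpositive and the second positive. Hence all $\alpha_e>0$. By rescaling the coordinates, we may assume for the rest of the proof that all $\alpha_e=1$.

We need the following observation. For a proper subset $S$ of $A$ and $c\in\mathbb R^S_+$,

$$\text{there is a saturated }x\in X\text{ with }x=c\text{ on }S\text{ and }x\le0\text{ off }S.\tag{5}$$

Indeed, a linear combination of vectors with zero sets $S\setminus\{e\}$, $e\in S$, equals $c$ on $S$. Subtract a large multiple of a vector with zero set $S$, and apply Lemma 5.1(i).

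Regard $\mathbb R^A$ as a subspace of $\mathbb R^E$, with unit vectors $\mathbf 1_e$, and put $W=X\cap\mathbb R^A$. By (4), $W\subseteq H_A$. Let $\pi:\mathbb R^A\to\mathbb R^A/W$ be the quotient map. If all the points $\pi(\mathbf 1_e)$ coincide, then $W=H_A$, as required.

Otherwise, choose a vertex $\omega$ of their convex hull, and put

$$S=\{e\in A:\pi(\mathbf 1_e)=\omega\},\qquad T=A\setminus S.$$

Both sets are nonempty. By (5), there is a saturated $x$ with $x\ge0$ on $S$, $\sum_Sx_e=1$, and $x\le0$ off $S$. From (4) we get $\sum_Ax_e\le0$, so $\sum_T(-x_e)\ge1$.

By (5) again, there is a saturated $y$ with $y=-x$ on $T$ and $y\le0$ off $T$. Applying (4) to $y$, we obtain

$$m:=\sum_{e\in S}(-y_e)\ge\sum_{e\in T}y_e\ge1.$$

Define $x'=-y/m$ on $S$ and $x'=x$ off $S$. The vector $x'-x$ is supported in $S$ and has sum zero, so it belongs to $W$ by the definition of $S$. Thus $x'\in X$. It is saturated, because $(x')^-=x^-$.

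The vector $x'+y$ equals $(1-1/m)y\le0$ on $S$, vanishes on $T$, and is nonpositive off $A$. By Lemma 5.1(ii), $x'+y=0$. Off $A$, both summands are nonpositive, so both vanish there. Hence $x'\in W$, and

$$\omega=\sum_{e\in T}(-x'_e)\,\pi(\mathbf 1_e),\qquad -x'_e\ge0\ \ (e\in T),\qquad\sum_{e\in T}(-x'_e)=1.$$

This expresses the vertex $\omega$ as a convex combination of other points, a contradiction. □

**Lemma 5.3.** *Distinct bundles are disjoint. If a bundle exists, then there are distinct bundles $A,B$ such that $h_A$ is a positive multiple of $h_B$ on $X$.*

*Proof.* Write (4) as $\sum_e\gamma_ex_e=0$, where $\gamma>0$ on $A$ and $\gamma\le0$ off $A$. For every bundle $B$, the vector $\gamma$ is orthogonal to $H_B$. So $\gamma|_B$ is a multiple of the positive coefficient vector of $h_B$. If $B$ meets $A$, this multiple is positive. Then $B\subseteq A$, and hence $B=A$.

Let $E_0$ be the set of indices lying in no bundle. The same observation turns (4) into

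$$h_A(x)=\sum_{B\ne A}c_Bh_B(x)+\sum_{e\in E_0}\beta_ex_e,\qquad c_B,\beta_e\ge0.\tag{6}$$

Let $C\subseteq X^*$ be the cone generated by all the $h_A$ and by the coordinates in $E_0$. All these generators are positive at a strictly positive vector of $K$. So $C$ is pointed, and it is generated by its extreme rays, each of which contains a generator.

Suppose that no two of the $h_A$ are proportional. If $h_A$ spans an extreme ray, then every nonzero term on the right of (6) lies on that ray. So the ray contains a coordinate in $E_0$. Hence $C$ is generated by the coordinates in $E_0$ alone.

Since $E_0$ contains no bundle, it is the zero set of some $k\in K$. Then $h_A(k)=0$ for every bundle $A$, although $k>0$ on $A$. This is a contradiction. □

*Proof of Theorem 5.1.* We prove by induction on $|E|$ that every admissible $X$ becomes $X_G$ after a positive rescaling of the coordinates, where $G$ is a series-parallel network with arc set $E$.

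If there is no bundle, all subsets of $E$ are zero sets. Then $X=\mathbb R^E$, and $G$ consists of $|E|$ parallel arcs.

Otherwise, take $A,B$ from Lemma 5.3. Rescale so that all coefficients of $h_A$ and $h_B$ equal $1$, and $h_A=h_B$ on $X$. Let $X'$ be the space of restrictions of elements of $X$ to $E'=E\setminus A$. Since $H_A\subseteq X$,

$$X=\Big\{(x',y)\in X'\times\mathbb R^A:\ \sum_{e\in A}y_e=\sum_{e\in B}x'_e\Big\}.\tag{7}$$

Fix $a\in A$. The map $x'\mapsto(x',h_B(x')\mathbf 1_a)$ identifies $X'\cap\mathbb R^{E'}_+$ with the face $\{k\in K:k=0\text{ on }A\setminus\{a\}\}$. This face is semi-pervasive by Lemma 4.2. Restrictions of vectors in $K$ show that the empty set and the singletons of $E'$ are zero sets. So $X'$ is admissible.

By induction, there are $\lambda_e>0$ and a series-parallel network $G'$ on $E'$ such that

$$X_{G'}=\{(\lambda_ex'_e)_{e\in E'}:x'\in X'\}.$$

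For an arc $e$, let $\partial e$ be the indicator of its head minus the indicator of its tail, restricted to the inner vertices. This vector determines both ends of $e$.

For $e,f\in B$, we have $\mathbf 1_e-\mathbf 1_f\in X'$ by Lemma 5.2. So $\lambda_e\partial e=\lambda_f\partial f$. The entries of $\partial e$ and $\partial f$ lie in $\{0,\pm1\}$, and hence $\partial e=\partial f$. Thus all arcs of $B$ have a common tail $v$ and a common head $w$.

If their common vector $\partial e$ is nonzero, then $\lambda$ is constant on $B$. If it is zero, these arcs occur in no conservation equation, and $\lambda|_B$ may be chosen freely. Multiplying all $\lambda_e$ by a constant, we may assume in both cases that $\lambda=1$ on $B$.

Now add a vertex $v'$. Let the arcs of $B$ run from $v$ to $v'$, and add arcs indexed by $A$ from $v'$ to $w$. By the closure properties in Section 2, the resulting network $G$ is series-parallel. By (7), its flow space is the rescaled $X$.

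It remains to count the facets. The bound $|E|\le2d-2$ is clear when $X=\mathbb R^E$ and $d\ge2$. In the inductive step, $|A|\ge2$ and $d=d'+|A|-1$, where $d'=\dim X'$. Also $d'\ge2$, because $X'$ is admissible and $|E'|\ge2$. Hence

$$|E|\le2d'-2+|A|\le2d-2.\qquad\square$$

## 6. Norms on flow spaces and the classification theorem

We now construct the norms. The projection first corrects the value of a flow, and then corrects its division among parallel branches, level by level.

**Lemma 6.1.** *For every series-parallel network $G$, there are a flow $u\in K_G$ with $t(u)=1$, a seminorm $N$ on $X_G$ with kernel $\mathbb Ru$, and an increasing map $R:X_G\to K_G$ with $t(Rx)=t(x)^+$, such that*

$$N(x-z)\ge N(x-Rx)+\tfrac12N(z-Rx)\quad\text{whenever }z\in K_G,\ t(z)=t(x).\tag{8}$$

*Moreover, let $D=\max\{N(b):b\in K_G,\ t(b)=1\}$. For all $x\in X_G$, $z\in K_G$ and $s\ge0$, the point $p=R(x+(s-t(x))u)$ satisfies*

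$$N(x-z)\ge N(x-p)+\tfrac12N(z-p)-2D|t(z)-s|.\tag{9}$$

*Proof.* First, (8) implies (9). Write $z=t(z)b$ with $b\in K_G$ and $t(b)=1$. Apply (8) to $x+(s-t(x))u$ and $sb$, and use $N(u)=0$ and $N(z-sb)\le D|t(z)-s|$.

We construct $(u,N,R)$ by induction. For a single arc, take $u=1$, $N=0$ and $Rx=x^+$. Let $G$ be composed of $G_1$ and $G_2$, with data $u_i,N_i,R_i,D_i$.

For a series composition, put

$$u=(u_1,u_2),\qquad N(x)=N_1(x_1)+N_2(x_2),\qquad Rx=(R_1x_1,R_2x_2).$$

Both components of $Rx$ have value $t(x)^+$, so $Rx\in K_G$. The map $R$ is increasing, the kernel of $N$ is $\mathbb Ru$, and (8) follows by addition.

For a parallel composition, write $t_i=t(x_i)$ and $t=t_1+t_2$. Choose $M>4(D_1+D_2)$, and put

$$u=(u_1,0),\qquad N(x)=M|t_2|+N_1(x_1)+N_2(x_2),$$

$$Rx=(p_1,p_2)=\big(R_1(x_1+\min\{t_2,0\}u_1),\ R_2(x_2+\min\{t_1,0\}u_2)\big).$$

Again $R$ is increasing, and the kernel of $N$ is $\mathbb Ru$. The value of $p_i$ is $s_i=(\min\{t_i,t\})^+$, and $s_1+s_2=t^+$. Furthermore,

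$$p_i=R_i(x_i+(s_i-t_i)u_i).$$

Indeed, if $\min\{t_i,t\}\ge0$, the two arguments of $R_i$ agree. Otherwise, both sides are nonnegative flows of value zero.

Let $z\in K_G$ have value $t$, so that $t\ge0$. Put

$$\delta=|t(z_1)-s_1|=|t(z_2)-s_2|.$$

The number $s_2$ is the point of $[0,t]$ nearest to $t_2$, and $t(z_2)\in[0,t]$. So $|t_2-t(z_2)|=|t_2-s_2|+\delta$. Applying (9) to $G_1$ and $G_2$, we get

$$
\begin{aligned}
N(x-z)&\ge N(x-Rx)+(M-2D_1-2D_2)\delta+\tfrac12N_1(z_1-p_1)+\tfrac12N_2(z_2-p_2)\\
&\ge N(x-Rx)+\tfrac12N(z-Rx).\qquad\square
\end{aligned}
$$

**Theorem 6.1.** *For every series-parallel network $G$, the cone $K_G$ is Chebyshev isotone for some strictly convex norm on $X_G$.*

*Proof.* Take the data of Lemma 6.1 and $M>4D$. Then $\|x\|_0=M|t(x)|+N(x)$ is a norm. In (9), let $s=t(x)^+$. Then $p=Rx$, since both vanish when $t(x)<0$. For $z\in K_G$, we also have $|t(x)-t(z)|=|t(x)-s|+|t(z)-s|$. Hence

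$$\|x-z\|_0\ge\|x-Rx\|_0+\tfrac12\|z-Rx\|_0.$$

Choose a Euclidean norm $|\cdot|\le\frac14\|\cdot\|_0$. The norm $\|\cdot\|=\|\cdot\|_0+|\cdot|$ is strictly convex, and

$$\|x-z\|\ge\|x-Rx\|+\tfrac14\|z-Rx\|_0\quad\text{for all }z\in K_G.$$

So $P_{K_G}=R$, which is increasing. □

**Theorem 6.2.** *Let $K$ be a cone with nonempty interior in a reflexive Banach space $X\ne\{0\}$. The following are equivalent:*

(a) *$K$ is upward isotone for some equivalent norm;*

(b) *$K$ is Chebyshev isotone for some equivalent strictly convex norm;*

(c) *$\dim X<\infty$ and $K$ is series-parallel;*

(d) *$\dim X<\infty$ and $K$ is polyhedral and semi-pervasive.*

*Proof.* Theorems 4.1 and 4.3 give (a)⇒(d). Theorem 5.1 gives (d)⇒(c), and Theorem 6.1 gives (c)⇒(b). The implication (b)⇒(a) is immediate. □

**Corollary 6.1.** *Let $X$ be any Banach space.*

(i) *Every nonzero finite-dimensional face of an upward isotone cone in $X$ is series-parallel.*

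(ii) *A nonzero finite-dimensional cone in $X$ is isotone for some equivalent norm if and only if it is series-parallel.*

*Proof.* Part (i), and with it the necessity in (ii), follows from Lemma 4.2 and Theorem 6.2. For the sufficiency, give $K-K$ the norm of Theorem 6.1, and take its $\ell_1$-sum with a closed complement. □

Thus the circular cone of [8, Example 3.1] is not isotone for any norm. The same holds, for all equivalent norms, for the positive cones of the self-adjoint parts of the Schatten classes and of $B(H)$ with $\dim H\ge2$. These cones have a non-polyhedral face consisting of the positive $2\times2$ matrices.

**Corollary 6.2.** *For each $d\geq2$, there are only finitely many $d$-dimensional isotone cones up to linear isomorphism, and each has at most $2d-2$ facets. For $d=3$, they are the cones over the triangle and the square. For $d=4$, they are the cones over the tetrahedron, the square pyramid, the triangular prism and the cube.*

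*Proof.* By Theorem 5.1, at most $2d-2$ arcs are needed. The lists are obtained by forming all joins and products of dimensions two and three. □

The cone over the $(d-1)$-dimensional cube attains the bound. Next we show that "upward" cannot be replaced by "downward" in Theorem 6.2(a).

**Example 6.1.** Let $X$ be the five-dimensional space of $3\times3$ matrices $a\oplus b=(a_i+b_j)$, with the maximum norm. Let $K$ consist of its nonnegative matrices. Each entry is the only zero of some element of $K$, so $K$ has nine facets. By Corollary 6.2, it is not series-parallel. We show that it is downward isotone.

Let $u$ be the matrix of ones. Every $y\notin\operatorname{int}K$ has the form $y=a\oplus b-\lambda u$, where $\min a=\min b=0$ and $\lambda=\operatorname{dist}(y,K)$. Its nearest points are the $w\in K$ with $0\le a\oplus b-w\le2\lambda u$. Reading off the row and column through a zero of $a\oplus b$, we obtain

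$$P_K(y)=\{a'\oplus b':0\le a'\le a,\ 0\le b'\le b,\ \max(a-a')+\max(b-b')\le2\lambda\}.$$

Let $x=c\oplus d-\mu u\preccurlyeq y$ be written in the same way. Then

$$\max(c-a)+\max(d-b)\le\mu-\lambda,$$

and both maxima are nonnegative. For $a'\oplus b'\in P_K(y)$ as above, it follows that

$$\max(c-a')^++\max(d-b')^+\le(\mu-\lambda)+2\lambda\le2\mu.$$

So $(c\wedge a')\oplus(d\wedge b')$ belongs to $P_K(x)$ and lies below $a'\oplus b'$. If $y\in\operatorname{int}K$ and $x\notin K$, replace $y$ by the boundary point of $K$ on the segment from $x$ to $y$. The case $x\in K$ is trivial.

## 7. Increasing retractions onto polyhedral cones

A *retraction* onto $K$ is a map $R:X\to K$ that fixes every point of $K$. In this section, we prove the converse of the result from [12] quoted in the Introduction. It shows that the series-parallel structure comes from the nearest point property, and not from monotonicity and continuity alone.

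**Theorem 7.1.** *A generating cone $K$ in a finite-dimensional space admits a continuous increasing retraction if and only if it is polyhedral. The retraction can then be chosen Lipschitz.*

*Proof.* The necessity is proved in [12]. For the sufficiency, write $K=X\cap\mathbb R^E_+$ by using the facet functionals.

For each face $F$, choose a relative interior point $u^F$, such that

$$u^F_e\ge u^{F'}_e\quad\text{whenever }F\subseteq F'\text{ and }u^F_e>0.\tag{10}$$

This is possible by treating the faces in order of decreasing dimension, and multiplying each new point by a large number.

For $z\in K$, let $F(z)$ be the smallest face containing $z$. Move $z$ with velocity $-u^{F(z)}$ until it reaches a smaller face, and then continue by the same rule. The origin stays fixed. There are only finitely many changes of velocity. Let $\varphi_s(z)\in K$ be the position at time $s\ge0$. It is continuous in $s$, and $\varphi_{s+r}=\varphi_s\circ\varphi_r$.

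We claim that each $\varphi_s$ is increasing. Let $z\le w$ in $K$, so that $F(z)\subseteq F(w)$. For small $r\ge0$,

$$\big(\varphi_r(w)-\varphi_r(z)\big)_e=w_e-z_e+r\big(u^{F(z)}_e-u^{F(w)}_e\big).$$

If $w_e>z_e$, this is positive for small $r$. If $w_e=z_e>0$, it is nonnegative by (10). If $w_e=z_e=0$, it is zero. So the order between two trajectories persists for a while after every time at which it holds. The set of such times is closed, and the claim follows.

Put $u=u^K$ and define

$$Rx=\varphi_s(x+su),\quad\text{where }s\ge0\text{ and }x+su\in K.$$

For $z\in K$ and $r\ge0$, we have $\varphi_r(z+ru)=z$, so $Rx$ does not depend on $s$. Taking $s=0$ shows that $R$ is a retraction. Taking a common $s$ for two points shows that $R$ is increasing.

Finally, let $|x|=\max_e|x_e|/u_e$ and $C=\max_F|u^F|$. If $|x-y|=r$, then

$$Ry\ge R(x-ru)=\varphi_r(Rx)\ge Rx-Cru.$$

Interchanging $x$ and $y$, we get $|Rx-Ry|\le C|x-y|$. □

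## 8. Applications to best approximations and variational inequalities

Let $f:K\to X$. A point $x\in K$ is a *best approximation point* of $f$ if $x\in P_K(f(x))$. By [8, Lemma 2.1], these points are exactly the solutions of the variational inequality

$$\langle z-x,j\rangle\ge0\ \text{ for all }z\in K,\quad\text{for some }j\in J(x-f(x)),$$

where $J$ is the duality mapping.

Say that $K$ has *property* (B) if every increasing $f:K\to X$ satisfying $f(y)\preccurlyeq y$ for some $y\in K$ has a best approximation point. This is the existence assertion of [8, Theorem 6.1]. The preceding results determine how far it reaches.

**Theorem 8.1.** *Let $K$ be a generating cone in a reflexive Banach space $X\ne\{0\}$.*

(i) *If $K$ has nonempty interior, then it has property* (B) *for some equivalent strictly convex norm if and only if $\dim X<\infty$ and $K$ is series-parallel.*

(ii) *If $K$ has property* (B) *for some equivalent smooth and strictly convex norm, then $(X,\preccurlyeq)$ is a Dedekind complete vector lattice.*

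*Proof.* For a strictly convex norm on $X$, the map $P_K$ is single-valued and everywhere defined. By Theorems 6.2 and 4.2, it suffices to show that (B) holds exactly when $P_K$ is increasing.

Assume (B), and let $a\preccurlyeq b$. Define $f(x)=b$ if $x\succcurlyeq P_Ka$, and $f(x)=a$ otherwise. Then $f$ is increasing. Since $K$ is generating, there is $y\in K$ with $b\preccurlyeq y$, and so $f(y)\preccurlyeq y$. Let $x=P_K(f(x))$. If $x\not\succcurlyeq P_Ka$, then $x=P_Ka$, which is absurd. Hence $P_Ka\preccurlyeq x=P_Kb$.

Conversely, let $P_K$ be increasing, and let $f$ and $y$ be as in (B). We argue as in [8]. The map $\Phi=P_K\circ f$ is increasing and maps $[0,y]$ into itself. The first paragraph of the proof of Theorem 4.2 does not use smoothness, and shows that $X$ is chain-complete. So the set $\{x\in[0,y]:x\preccurlyeq\Phi(x)\}$ contains $0$ and the suprema of its nonempty chains. By Zorn's lemma, it has a maximal element $x$. Since $\Phi(x)$ also belongs to this set, $x=\Phi(x)$. □
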